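# Minimax Structured Prediction with Sketched Kernels: Sharp Rates and the Optimal Output Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketching the input and output kernels makes surrogate structured prediction cheaper. However, the known excess risk bound for the resulting estimator, SISOKR, is slower than the minimax rate, and it gives no convergence without output regularity. In the attainable case, we determine the worst-case excess risk of SISOKR up to constants, as a function of the sample size $n$ and of both sketch sizes. In particular, SISOKR attains the minimax rate with no embedding assumption. We then introduce a debiased output sketch and prove that, for every output dimension, it is minimax optimal among all predictors of that dimension. For any bounded output kernel and $n_c$ candidate outputs, dimension $O(n^{1/4}\sqrt{\log n_c})$ preserves the minimax rate, whereas the surrogate regression may require dimension $\sqrt n$.

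## 1 INTRODUCTION

Surrogate kernel methods predict a structured object by regressing its feature vector and searching for the closest candidate (Brouard et al., 2016; Ciliberto et al., 2020). Both steps are expensive. El Ahmad et al. (2024) proposed SISOKR, which accelerates the regression with an input sketch of size $m_X$ and the search with an output sketch of size $m_Y$. For capacity exponents $\gamma_X,\gamma_Y$ and embedding exponents $\mu_X,\mu_Y$, they bound the excess risk by a multiple of

$$n^{-\frac{1-\gamma_X\vee\gamma_Y}{2(1+\gamma_X\vee\gamma_Y)}}\qquad\text{when}\qquad m_Z\gtrsim n^{\frac{\gamma_Z+\mu_Z}{1+\gamma_Z}},\quad Z\in\{X,Y\}.\tag{1}$$

This is polynomially slower than the unsketched rate $n^{-1/(2(1+\gamma_X))}$.

In scalar regression, input sketches are known to preserve optimal rates (Rudi et al., 2015; Yang et al., 2017; Lin and Cevher, 2020). Less is known about outputs. Meanti et al. (2023) obtain optimal rates with Nyström sketches on both sides, but in an operator norm that does not control decoding. Brogat-Motte et al. (2022) control decoding for reduced-rank estimators through the surrogate regression error. We show that this route cannot give the optimal output dimension. Our contributions are as follows.

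- We prove a sharper excess risk bound for SISOKR, in which the output sketch contributes a product of two residuals.
- We deduce minimax learning rates for all sketches with bounded fourth moments.
- We introduce a debiased output sketch, which needs a polynomially smaller dimension.
- We prove matching lower bounds, for SISOKR and for all predictors of a given dimension.

| Exponents | Result | Excess risk | $m_X$ | $m_Y$ |
|---|---|---|---|---|
| all equal to $1/3$ | Bound (1) | $n^{-1/4}$ | $n^{1/2}$ | $n^{1/2}$ |
| | SISOKR, Corollary 1 | $n^{-3/8}$ | $n^{1/4}$ | $n^{3/17}$ |
| | Debiased, Theorem 3 | $n^{-3/8}$ | $n^{1/4}$ | $n^{1/8}\log^{1/6}n_c$ |
| all equal to $1$ | Bound (1) | no convergence | – | – |
| | SISOKR, Corollary 1 | $n^{-1/4}$ | $n^{1/2}$ | $n$ |
| | Debiased, Theorem 3 | $n^{-1/4}$ | $n^{1/2}$ | $n^{1/4}\log^{1/2}n_c$ |

**Notations.** For $Z\in\{X,Y\}$, the kernel $k_Z$ on the Polish space $\mathcal Z$ has a separable RKHS $\mathcal H_Z$, feature map $\psi_Z$ and Gram matrix $K_Z$. Adjoints are written $A^\#$, decreasing eigenvalues $\sigma_j(A)$, and $A_t=A+tI$. We set $S_Zv=n^{-1/2}(v(z_i))_{i\le n}$, $\widehat C_Z=S_Z^\#S_Z$, $C_Z=\mathbb E[\psi_Z(z)\otimes\psi_Z(z)]$ and $\|h\|_\rho^2=\mathbb E_x\|h(x)\|^2$.

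## 2 BACKGROUND

**Structured prediction.** We observe $n$ i.i.d. pairs from a distribution $\rho$ on $\mathcal X\times\mathcal Y$. The risk is $\mathcal R(f)=\mathbb E\|\psi_Y(y)-\psi_Y(f(x))\|^2$, a minimizer is denoted $f^*$, and $\mathcal E(f)=\mathcal R(f)-\mathcal R(f^*)$. The surrogate target is $h^*(x)=\mathbb E[\psi_Y(y)\mid x]$.

Predictions are chosen in a known candidate set $\mathcal Y_c\subseteq\mathcal Y$ that contains the values of $f^*$. Its size $n_c$ may be infinite, and $\mathcal Y_c=\mathcal Y$ is allowed. As usual, we assume that a measurable decoder $d(v)\in\arg\min_{y\in\mathcal Y_c}\|v-\psi_Y(y)\|$ is given.

**SISOKR.** A sketch $R_Z\in\mathbb R^{m_Z\times n}$ defines the orthogonal projector $P_Z$ onto the range of $S_Z^\#R_Z^\top$. The input-sketched ridge estimator is

$$\bar h=\bar H\psi_X,\qquad \bar H=S_Y^\#S_XP_X(P_X\widehat C_XP_X+\lambda I)^{-1}.$$

SISOKR is $\tilde h=P_Y\bar h$, with predictor $\tilde f=d\circ\tilde h$. After precomputation, a prediction costs $O(m_Yn_c)$ operations when $n\le n_c$, the regime considered by El Ahmad et al. (2024).

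## 3 DEBIASED OUTPUT SKETCHING

The projector $P_Y$ ignores which output directions can be predicted from the input, and it discards the residual $(I-P_Y)\bar h$. Decoding only uses the inner products of this residual with the candidates. These can be estimated much more accurately than the residual itself.

**The estimator.** Let $r=\lfloor m_Y/3\rfloor\ge1$.

1. Let $V_1$ be the range of $S_Y^\#R_Y^\top$, for a sketch $R_Y$ with $r$ rows.
2. Let $V_2$ be spanned by the leading $r$ eigenvectors of $\frac1n\sum_i\bar h(x_i)\otimes\bar h(x_i)$, omitting those with eigenvalue zero. Let $P$ be the orthogonal projector onto $V_1+V_2$.
3. Draw independent standard Gaussian vectors $g_1,\dots,g_r$ in the finite-dimensional space $W=\operatorname{Ran}((I-P)\bar H)$. Set $\Gamma=\frac1r\sum_jg_j\otimes g_j$ if $\log(2n_c)\le r$, and $\Gamma=0$ otherwise.

The debiased estimator is

$$\check h=(P+\Gamma)\bar h,\qquad \check f=d\circ\check h.$$

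It has rank at most $m_Y$. When the correction is active, its expectation over the $g_j$ equals $\bar h$.

**Proposition 1 (Expression of the estimator).** *Let $m_X,m_Y\le n$ and $k^x=(k_X(x,x_i))_{i\le n}$. Then $\check h(x)=\sum_i[\check R^\top\check\Omega R_Xk^x]_i\,\psi_Y(y_i)$, where $\check R\in\mathbb R^{m_Y\times n}$ and $\check\Omega\in\mathbb R^{m_Y\times m_X}$ can be computed from the Gram matrices in $O((m_X+m_Y)n^2)$ operations.*

The proof is in Appendix A. At equal sketch sizes, training and inference therefore cost the same order as for SISOKR with Gaussian sketches.

## 4 THEORETICAL ANALYSIS

We bound the excess risk for arbitrary projectors, then control the residuals of random sketches. We finally derive learning rates and prove their optimality.

**Assumption 1 (Attainability).** $h^*=H\psi_X$ with $\|H\|_{\rm HS}\le B$.

**Assumption 2 (Bounded kernels).** After rescaling, $k_Z(z,z)\le1$ for all $z$ and $Z\in\{X,Y\}$.

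**Assumption 3 (Capacity).** $\operatorname{Tr}(C_Z^{\gamma_Z})\le Q_Z$, with $\gamma_Z\in(0,1]$, for $Z\in\{X,Y\}$.

**Assumption 4 (Output embedding).** $\psi_Y(y)\otimes\psi_Y(y)\preceq b\,C_Y^{1-\mu}$ for all $y\in\mathcal Y$, with $\mu\in[\gamma_Y,1]$.

Assumption 4 always holds with $\mu=b=1$, and all our results allow this choice. For a continuous kernel and a fully supported output distribution, it agrees with the almost sure condition of El Ahmad et al. (2024). Requiring $\mu\ge\gamma_Y$ loses nothing, since the inequality implies $\operatorname{Tr}(C_Y^\mu)\le b$. We need neither an input embedding property nor output features of constant norm.

Throughout, $\delta\in(0,1/e]$, $\ell=\log(1/\delta)$, and

$$\lambda=n^{-\frac1{1+\gamma_X}},\qquad \beta=\min\Big\{\gamma_Y,\frac{\gamma_X}{1+\gamma_X}\Big\},\qquad s=\frac{10}{n}\log\frac n\delta .$$

High-probability statements assume $s\le\lambda$, which holds for large $n$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the parameters of Assumptions 1–4 and on $\kappa$ in Definition 1.

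**SISOKR excess risk.** Define the residuals

$$\tau_Z=\|(I-P_Z)S_Z^\#\|_{\rm op}^2,\qquad \omega=\sup_{y\in\mathcal Y_c}\|(I-P_Y)\psi_Y(y)\|\le1,\qquad A_Z^2=\mathbb E\|(I-P_Z)\psi_Z(z)\|^2 .$$

**Theorem 1 (Excess risk bound).** *Under Assumptions 1–3, with probability at least $1-3\delta$, simultaneously for all finite-rank orthogonal projectors $P_X,P_Y$,*

$$\|\tilde h-h^*\|_\rho\lesssim\sqrt{\ell\lambda}+\sqrt{\tau_X}+\min\{A_Y,\tau_Y^{(1-\beta)/2}\},$$

$$\mathcal E(\tilde f)\lesssim\sqrt{\ell\lambda}+\sqrt{\tau_X}+\omega\,\min\{A_Y,\tau_Y^{(1-\beta)/2}\}.$$

*Proof sketch.* The spectrum of $\mathbb E[h^*\otimes h^*]$ inherits the decay of both covariances, which gives the exponent $\beta$. In the score error $\langle(I-P_Y)\bar h(x),\psi_Y(y)\rangle$, the projector acts on both arguments, which gives the factor $\omega$. The full proof is in Appendix B.

On the same event, $\tau_X\le\frac32A_X^2+\frac\lambda2$. Theorem 1 thus implies the bound $\ell\sqrt\lambda+A_X+A_Y$ of El Ahmad et al. (2024, Theorem 1).

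**Sketching residuals.**

**Definition 1.** A *$\kappa$-sketch* is a matrix $R\in\mathbb R^{m\times n}$, independent of the data, whose rescaled rows $\xi_i=\sqrt m\,R_{i:}$ are i.i.d. and satisfy $\mathbb E\langle\xi_i,w\rangle^2=\|w\|^2$ and $\mathbb E\langle\xi_i,w\rangle^4\le\kappa\|w\|^4$ for all $w$.

Gaussian sketches have $\kappa=3$. Sub-Gaussian sketches with parameter $\nu$ have $\kappa\le16\nu^4$, and $p$-sparsified sketches have $\kappa\le3/p$. Write $\mathcal N_Z(t)=\sum_j\min\{1,\sigma_j(C_Z)/t\}$, so that $\mathcal N_Z(t)\le Q_Zt^{-\gamma_Z}$.

**Theorem 2 (Sketching residuals).** *Suppose that Assumption 2 holds.*

*(i) If $R_Z$ is a $\kappa$-sketch, $t\ge1/n$ and $m_Z\ge256\kappa(\mathcal N_Z(t)+\ell)$, then $\tau_Z\le t$ with probability at least $1-2\delta$.*

*(ii) Under Assumption 4, $\omega^2\le b(2\tau_Y+s)^{1-\mu}$ with probability at least $1-\delta$.*

The proof is in Appendix C. If $m_Z\ge512\kappa\ell$, the choice $t=\max\{1/n,(512\kappa Q_Z/m_Z)^{1/\gamma_Z}\}$ gives

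$$\tau_Z\lesssim m_Z^{-1/\gamma_Z}+1/n,\qquad \omega^2\lesssim(m_Y^{-1/\gamma_Y}+s)^{1-\mu}.\tag{2}$$

**Learning rates.**

**Corollary 1 (SISOKR learning rates).** *Under Assumptions 1–4, for $\kappa$-sketches with $m_X,m_Y\ge2048\kappa\ell$, with probability at least $1-8\delta$,*

$$\|\tilde h-h^*\|_\rho\lesssim\sqrt\ell\,n^{-\frac1{2(1+\gamma_X)}}+m_X^{-\frac1{2\gamma_X}}+m_Y^{-\frac{1-\beta}{2\gamma_Y}},$$

$$\mathcal E(\tilde f)\lesssim\sqrt\ell\,n^{-\frac1{2(1+\gamma_X)}}+m_X^{-\frac1{2\gamma_X}}+m_Y^{-\frac{2-\beta-\mu}{2\gamma_Y}}.$$

*Proof.* Put $t=m_Y^{-1/\gamma_Y}$. Since $n^{-(1-\beta)}\le\lambda$, (2) gives $\tau_Y^{1-\beta}\lesssim t^{1-\beta}+\lambda$. Lemma 3 in Appendix A and $\omega\le1$ then give $\omega^2\tau_Y^{1-\beta}\lesssim t^{2-\beta-\mu}+\ell\lambda$. Apply Theorem 1. ∎

For fixed $\kappa$, this is polynomially faster than (1) at the sketch sizes required there, even if we take $\mu=1$. The unsketched rate is reached once

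$$m_X\gtrsim n^{\frac{\gamma_X}{1+\gamma_X}},\qquad m_Y\gtrsim n^{\frac{\gamma_Y}{(1+\gamma_X)(2-\beta-\mu)}}.$$

Debiasing improves the output term. Define

$$\Psi(m,N)=m^{-\frac{1-\beta}{2\beta}-\frac{1-\mu}{2\gamma_Y}}\,\sqrt{\min\Big\{1,\frac{\log(2N)}{m}\Big\}}.$$

**Theorem 3 (Debiased learning rates).** *Under the conditions of Corollary 1, with probability at least $1-9\delta$,*

$$\mathcal E(\check f)\lesssim\sqrt\ell\,n^{-\frac1{2(1+\gamma_X)}}+m_X^{-\frac1{2\gamma_X}}+\sqrt\ell\,\Psi(m_Y,n_c).$$

*Proof sketch.* The space $V_2$ reduces the residual of $\bar h$, and $V_1$ reduces those of the candidates. The Gaussian correction multiplies their product by $\sqrt{\log(2n_c)/r}$. The full proof is in Appendix D.

**Optimality.** Let $\mathcal P_N$ be the class of problems (spaces, kernels, candidate set and distribution) with $n_c\le N$ that satisfy Assumptions 1–4 with the given exponents and $B=Q_X=Q_Y=b=2$. A learning rule knows everything but $\rho$, and may be randomized.

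**Definition 2.** A predictor has *dimension $m$* if it can be written $f(x)=\phi(v_1(x),\dots,v_m(x))$, with $v_j\in\mathcal H_X$ and $\phi:\mathbb R^m\to\mathcal Y$ measurable.

This covers every surrogate estimator $A\psi_X$ of rank at most $m$, followed by any decoder. In particular, $\tilde f$ and $\check f$ have dimension $m_Y$.

**Theorem 4 (Sharp rates).** *Let $2\le n\le N\le\infty$.*

*(i) For all $m_X,m_Y\ge1$ and all $\kappa$-sketches, SISOKR satisfies*

$$\sup_{\mathcal P_N}\mathbb E\,\mathcal E(\tilde f)\asymp n^{-\frac1{2(1+\gamma_X)}}+m_X^{-\frac1{2\gamma_X}}+m_Y^{-\frac{2-\beta-\mu}{2\gamma_Y}}.$$

*(ii) For all $m\ge1$, taking the infimum over all learning rules that return predictors of dimension $m$,*

$$\inf_{\hat f}\sup_{\mathcal P_N}\mathbb E\,\mathcal E(\hat f)\asymp n^{-\frac1{2(1+\gamma_X)}}+\Psi(m,N).$$

*For $m\ge3$, the debiased estimator attains this rate with $m_Y=m$ and $m_X=\lceil n^{\gamma_X/(1+\gamma_X)}\rceil$.*

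*Proof sketch.* For (i), we hide the signal among output directions that the sketch cannot distinguish. A decoy candidate is then selected whenever the signal is shrunk. For (ii), we construct a candidate set whose Gaussian width drops by a constant factor under every rank-$m$ projection. The full proof is in Appendix E.

**Remark 1 (Decoding needs fewer dimensions than regression).** Take $\gamma_Y=\mu=1$, which is allowed for every bounded output kernel. Theorem 3 gives the minimax rate with

$$m_Y\asymp n^{\frac{\gamma_X}{(1+\gamma_X)^2}}\log^{\frac{\gamma_X}{1+\gamma_X}}(2n_c)\le n^{1/4}\sqrt{\log(2n_c)}.$$

In contrast, a rank-$m$ estimator has worst-case surrogate error $\gtrsim m^{-1/(2\gamma_X)}$ (Appendix E.4). Bounding the excess risk by the surrogate error therefore requires $m\gtrsim n^{\gamma_X/(1+\gamma_X)}$.

**Remark 2 (Scope).** The lower bounds are worst-case statements, and their instances depend on $n$ and on the sketch sizes. Those for the output terms use $\mathcal Y_c\subsetneq\mathcal Y$ and features of unequal norms. The constants in our rates depend on $\kappa$, so the rates do not cover sparsity $p\asymp1/n$. Theorem 1 itself holds for every sketch.

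## 5 CONCLUSION

We have determined the worst-case price of each sketch in SISOKR, and the best accuracy available at any output dimension. The latter is attained by correcting the bias of a projection. Our results are theoretical. It remains open whether the same trade-off can be reached with training time subquadratic in $n$.

## A PRELIMINARY RESULTS

**Proof of Proposition 1.** By El Ahmad et al. (2024, Lemma 1), the coefficients of $\bar h(x)$ on the $\psi_Y(y_i)$ are

$$K_XR_X^\top(R_XK_X^2R_X^\top+n\lambda R_XK_XR_X^\top)^\dagger R_Xk^x.$$

Stack $R_XK_X$ and $R_Y$ into a matrix $G$. The vectors $\sum_jG_{ij}\psi_Y(y_j)$ span a space containing $\operatorname{Ran}\bar H$ and $V_1$, and hence $V_2$ and $W$. Their Gram matrix $GK_YG^\top$ costs $O((m_X+m_Y)n^2)$ operations, and diagonalizing it gives an orthonormal basis of this space. In that basis, the fitted values and the three steps cost $O((m_X+m_Y)^2n)$. The rows of $\check R$ are the coefficients of a basis of $\operatorname{Ran}(P+\Gamma)$, padded with zero rows if needed. ∎

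**Lemma 1 (Comparison).** *For any square-integrable $h$, $\ \mathcal E(d\circ h)\le4\,\mathbb E_x\sup_{y\in\mathcal Y_c}|\langle h(x)-h^*(x),\psi_Y(y)\rangle|$.*

*Proof.* Up to a term independent of $y$, the conditional risk of predicting $y$ is $\|\psi_Y(y)\|^2-2\langle h^*(x),\psi_Y(y)\rangle$. The decoder minimizes the same expression with $h$ in place of $h^*$. The conditional excess risk is thus at most $2\langle h(x)-h^*(x),\psi_Y(d(h(x)))-\psi_Y(f^*(x))\rangle$. ∎

**Lemma 2 (Spectrum of the signal).** *Let $M=HC_XH^\#$ and $T(r)=\sum_{j>r}\sigma_j(M)$. Then $T(r)\lesssim(r+1)^{-(1-\beta)/\beta}$ for all $r\ge0$.*

*Proof.* Assumption 3 gives $\sigma_j(C_Z)\le(Q_Z/j)^{1/\gamma_Z}$. By the Eckart–Young theorem, $T(r)$ is the squared Hilbert–Schmidt distance from $HC_X^{1/2}$ to the operators of rank at most $r$. Truncating $C_X$ gives $T(r)\le B^2\sigma_{r+1}(C_X)$.

Jensen's inequality gives $M=\mathbb E[h^*\otimes h^*]\preceq C_Y$, so also $T(r)\le Q_Y\sigma_{r+1}(C_Y)^{1-\gamma_Y}$. Finally, $(1-\beta)/\beta=\max\{1/\gamma_X,(1-\gamma_Y)/\gamma_Y\}$. ∎

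**Lemma 3.** *If $t>0$ and $0\le u\le t^{1-\beta}$, then $u(t+s)^{1-\mu}\lesssim ut^{1-\mu}+\ell\lambda$.*

*Proof.* This is immediate if $\mu=1$ or $t\ge s$. Otherwise, using $n^{-(1-\beta)}\le\lambda$ and $s\le\lambda$, the left side is at most

$$2s^{1-\beta}s^{1-\mu}\le20\,\ell\lambda\,(1+\log n)\lambda^{1-\mu}.$$

Since $\mu<1$, the factor $(1+\log n)\lambda^{1-\mu}$ is bounded in $n$. ∎

## B SISOKR EXCESS RISK BOUND

In Appendices B and D, write $C=C_X$, $\widehat C=\widehat C_X$ and $\Delta=\sqrt{\ell\lambda}+\sqrt{\tau_X}$. Recall that $\|A\psi_X\|_\rho=\|AC^{1/2}\|_{\rm HS}$. The concentration bounds (F1)–(F4) are stated in Appendix F.

**Lemma 4 (Input sketch).** *With probability at least $1-3\delta$, we have $\frac12C_\lambda\preceq\widehat C_\lambda\preceq\frac32C_\lambda$ and, for all $P_X,P_Y$,*

$$\|\bar h-h^*\|_\rho\le\sqrt2\,\|(\bar H-H)\widehat C_\lambda^{1/2}\|_{\rm HS}\lesssim\Delta,\tag{3}$$

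$$\|(I-P_Y)\bar HC^{1/2}\|_{\rm op}^2\le2\tau_Y.\tag{4}$$

*Proof.* The covariance comparison is (F1). It implies the first inequality in (3).

Let $\Xi=\frac1n\sum_i(\psi_Y(y_i)-h^*(x_i))\otimes\psi_X(x_i)$. The terms averaged in $\Xi C_\lambda^{-1/2}$ are centered and have Hilbert–Schmidt norm at most $2/\sqrt\lambda$. Their second moment is at most $\operatorname{Tr}(CC_\lambda^{-1})\le Q_X\lambda^{-\gamma_X}=Q_Xn\lambda$. By (F2) and $\ell\le n\lambda$, with probability at least $1-2\delta$,

$$\|\Xi C_\lambda^{-1/2}\|_{\rm HS}\le\sqrt{2Q_X\ell\lambda}+\frac{2\ell}{n\sqrt\lambda}\lesssim\sqrt{\ell\lambda}.$$

The unsketched estimator $\widehat H=S_Y^\#S_X\widehat C_\lambda^{-1}$ satisfies $(\widehat H-H)\widehat C_\lambda=\Xi-\lambda H$. Hence $\|(\widehat H-H)\widehat C_\lambda^{1/2}\|_{\rm HS}\lesssim\sqrt{\ell\lambda}$.

Write $P_X=VV^\#$ with $V^\#V=I$. The operator

$$\Lambda=\widehat C_\lambda^{1/2}V(V^\#\widehat C_\lambda V)^{-1}V^\#\widehat C_\lambda^{1/2}$$

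is the orthogonal projector onto $\operatorname{Ran}(\widehat C_\lambda^{1/2}P_X)$. Since $P_X(P_X\widehat CP_X+\lambda I)^{-1}=V(V^\#\widehat C_\lambda V)^{-1}V^\#$, we have $\bar H\widehat C_\lambda^{1/2}=\widehat H\widehat C_\lambda^{1/2}\Lambda$. Using $P_X\widehat C_\lambda^{1/2}(I-\Lambda)=0$, we obtain

$$(\bar H-H)\widehat C_\lambda^{1/2}=(\widehat H-H)\widehat C_\lambda^{1/2}\Lambda-H(I-P_X)\widehat C_\lambda^{1/2}(I-\Lambda).$$

The last term has Hilbert–Schmidt norm at most $B\sqrt{\tau_X+\lambda}$, which proves (3). For (4), write

$$(I-P_Y)\bar HC^{1/2}=\big[(I-P_Y)S_Y^\#\big]\big[S_X\widehat C_\lambda^{-1/2}\Lambda\big]\big[\widehat C_\lambda^{-1/2}C^{1/2}\big].$$

The three factors have operator norms at most $\sqrt{\tau_Y}$, $1$ and $\sqrt2$. ∎

**Proof of Theorem 1.** Work on the event of Lemma 4 and let $U=\|(I-P_Y)\bar h\|_\rho$. Jensen's inequality gives $\|(I-P_Y)h^*\|_\rho\le A_Y$, so $U\lesssim\Delta+A_Y$.

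If $\tau_Y=0$, then $U=0$ by (4). Otherwise set $r=\lfloor\tau_Y^{-\beta}\rfloor$. Let $\Pi$ project onto the leading $r$ right singular vectors of $HC^{1/2}$, or onto all of them if there are fewer. By (3), (4) and Lemma 2,

$$\begin{aligned}U&\le\|(I-P_Y)\bar HC^{1/2}\Pi\|_{\rm HS}+\|\bar HC^{1/2}(I-\Pi)\|_{\rm HS}\\&\le\sqrt{2r\tau_Y}+\|\bar h-h^*\|_\rho+\sqrt{T(r)}\ \lesssim\ \Delta+\tau_Y^{(1-\beta)/2}.\end{aligned}$$

The first claim follows from $\tilde h-h^*=(\bar h-h^*)-(I-P_Y)\bar h$. For every candidate $y$,

$$|\langle(I-P_Y)\bar h(x),\psi_Y(y)\rangle|=|\langle(I-P_Y)\bar h(x),(I-P_Y)\psi_Y(y)\rangle|\le\omega\|(I-P_Y)\bar h(x)\|.$$

Lemma 1 gives $\mathcal E(\tilde f)\le4\|\bar h-h^*\|_\rho+4\omega U$. Since $\omega\le1$, the second claim follows. ∎

## C SKETCHING RESIDUALS

We prove Theorem 2, dropping the index $Z$.

**Empirical effective dimension.** Let $\Pi$ project onto the eigenvectors of $C$ with eigenvalue above $t$, and put $q=\operatorname{Tr}((I-\Pi)C)$. The variables $\zeta_i=\|(I-\Pi)\psi(z_i)\|^2$ lie in $[0,1]$ and have mean $q$. Hence $\mathbb Ee^{\sum_i\zeta_i}\le e^{2nq}$, and $\sum_i\zeta_i\le2nq+\ell$ with probability at least $1-\delta$. On this event, Ky Fan's principle and $nt\ge1$ give

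$$\widehat{\mathcal N}:=\operatorname{Tr}(\widehat C\widehat C_t^{-1})\le\operatorname{rank}\Pi+\frac{\operatorname{Tr}((I-\Pi)\widehat C)}t\le2\mathcal N(t)+\ell.$$

**Proof of (i).** Condition on such a sample. The range of $I-P$ is $\ker(RS)$. If $\tau>t$, this kernel therefore meets the set

$$\mathcal V=\{v:\|Sv\|=1,\ t\|v\|^2\le1\}\subseteq\{v:\|\widehat C_t^{1/2}v\|^2\le2\}.$$

We may assume that $\mathcal V$ is nonempty. Put $\varphi(u)=\min\{u^2,\kappa\}$. Since $0\le u^2-\varphi(u)\le u^4/(4\kappa)$, we have $3/4\le\mathbb E\varphi(\langle\xi_1,Sv\rangle)\le1$ on $\mathcal V$. Thus $\tau>t$ implies $F\ge3/4$, where

$$F=\sup_{v\in\mathcal V}\frac1m\sum_{i=1}^m\big[\mathbb E\varphi(\langle\xi_i,Sv\rangle)-\varphi(\langle\xi_i,Sv\rangle)\big].$$

The function $\varphi$ is $2\sqrt\kappa$-Lipschitz. Symmetrization with independent signs $\varepsilon_i$, contraction and isotropy give

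$$\mathbb EF\le4\sqrt{2\kappa}\ \mathbb E\Big\|\widehat C_t^{-1/2}S^\#\frac1m\sum_i\varepsilon_i\xi_i\Big\|\le4\sqrt{2\kappa\widehat{\mathcal N}/m}\le\frac12.$$

The bracketed terms are centered, are at most $1$, and have variance at most $\kappa$. By continuity, the supremum can be taken over a countable set. Since $\kappa\ge1$, (F3) gives $F\le\frac12+\frac18+\frac1{768}<\frac34$ with probability at least $1-\delta$. ∎

**Proof of (ii).** By (F1) with $t=s$, we have $C_Y\preceq2\widehat C_Y+sI$ with probability at least $1-\delta$. Let $v$ be a unit vector in $\operatorname{Ran}(I-P_Y)$. Assumption 4 and Jensen's inequality for the spectral measure of $v$ give

$$\langle v,\psi_Y(y)\rangle^2\le b\langle v,C_Y^{1-\mu}v\rangle\le b\langle v,C_Yv\rangle^{1-\mu}\le b(2\tau_Y+s)^{1-\mu}.$$

Take the supremum over $v$ and $y$. ∎

## D DEBIASED EXCESS RISK BOUND

Put $L=\log(2n_c)$. We may assume $n_c\ge2$, so $L\ge1$.

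**Lemma 5 (Gaussian correction).** *Suppose $L,\ell\le r$. Fix an integrable map $u:\mathcal X\to W$ and vectors $v_1,\dots,v_{n_c}\in W$ of norm at most $\omega$. With probability at least $1-\delta$ over $\Gamma$,*

$$\mathbb E_x\max_i|\langle(\Gamma-I)u(x),v_i\rangle|\le7\sqrt{(L+\ell)/r}\ \omega\,\mathbb E_x\|u(x)\|.$$

*Proof.* By homogeneity, assume $\omega=\mathbb E_x\|u(x)\|=1$. Let $w,v\in W$ have norm at most $1$. Diagonalizing $(w\otimes v+v\otimes w)/2$ gives

$$\langle g_1,w\rangle\langle g_1,v\rangle-\langle w,v\rangle=\sum_j a_j(\zeta_j^2-1),$$

with independent standard normal $\zeta_j$ and $\sum_ja_j^2\le1$. For $|\theta|\le1/4$, we have $\mathbb Ee^{\theta(\zeta_j^2-1)}\le e^{2\theta^2}$. Therefore $\mathbb Ee^{\theta r\langle(\Gamma-I)w,v\rangle}\le e^{2r\theta^2}$.

Where $u(x)\ne0$, let $F(x)=\max_i|\langle(\Gamma-I)u(x),v_i\rangle|/\|u(x)\|$. For $0<\theta\le1/4$, summing over indices and signs gives $\mathbb E_\Gamma e^{\theta rF(x)}\le e^{L+2r\theta^2}$. By Jensen's inequality, the same bound holds for the weighted average $\bar F=\mathbb E_x[\|u(x)\|F(x)]$.

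Markov's inequality now gives $\bar F\le(L+\ell)/(\theta r)+2\theta$ with probability at least $1-\delta$. Take $\theta=\frac14\sqrt{(L+\ell)/(2r)}$. ∎

**Proof of Theorem 3.** Note that $r\ge512\kappa\ell$. Work on the events of Lemma 4 and Theorem 2, with $P_Y$ the projector onto $V_1$. They hold together with probability at least $1-8\delta$. Put $u=(I-P)\bar h$.

*Size of the residual.* Let $\Pi$ project onto the leading $r$ eigenvectors of $M$. Since $V_2$ is a leading eigenspace of $\bar H\widehat C\bar H^\#$,

$$\begin{aligned}\|(I-P)\bar H\widehat C^{1/2}\|_{\rm HS}&\le\|(I-\Pi)\bar H\widehat C^{1/2}\|_{\rm HS}\\&\le\|(\bar H-H)\widehat C_\lambda^{1/2}\|_{\rm HS}+\sqrt{\tfrac32\big(T(r)+\lambda B^2\big)}.\end{aligned}$$

By (3), we also have $\sqrt\lambda\|\bar H\|_{\rm HS}\lesssim\Delta$. Using $C\preceq2\widehat C_\lambda$ and Lemma 2, we obtain

$$\|u\|_\rho\lesssim\Delta+r^{-\frac{1-\beta}{2\beta}}.\tag{5}$$

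*Error on the scores.* Let $\vartheta=\min\{1,\sqrt{\ell L/r}\}$. With conditional probability at least $1-\delta$,

$$\mathbb E_x\sup_{y\in\mathcal Y_c}|\langle\check h(x)-\bar h(x),\psi_Y(y)\rangle|\le10\,\vartheta\,\omega\|u\|_\rho.\tag{6}$$

Indeed, $W\perp V_1$, so the projections of the candidate features onto $W$ have norm at most $\omega$. If $L>r$, then $\check h-\bar h=-u$ and $\vartheta=1$, so (6) follows from Cauchy–Schwarz. Otherwise $\Gamma P=0$ gives $\check h-\bar h=(\Gamma-I)u$, which takes values in $W$. Then (6) follows from Lemma 5 and $(L+\ell)/r\le2\vartheta^2$.

*Conclusion.* Lemma 1, (3), (5) and (6) give

$$\mathcal E(\check f)\lesssim\Delta+\vartheta\,\omega\,r^{-\frac{1-\beta}{2\beta}}.$$

Put $t=r^{-1/\gamma_Y}$. Since $\beta\le\gamma_Y$, we have $r^{-(1-\beta)/\beta}\le t^{1-\beta}$. By (2) and Lemma 3,

$$\omega^2r^{-\frac{1-\beta}\beta}\lesssim r^{-\frac{1-\beta}\beta-\frac{1-\mu}{\gamma_Y}}+\ell\lambda.$$

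It remains to use $r\asymp m_Y$ and the bound (2) on $\tau_X$. ∎

## E SHARP RATES

We prove Theorem 4.

### E.1 Upper bounds

Let $\varrho$ be the claimed rate in (i) or (ii). The excess risk is at most $4$, so we may assume that $n$ is large enough for $20\log(n)/n\le\lambda$.

Put $\ell_*=\min\{\log n,\ m_X/(2048\kappa),\ m_Y/(2048\kappa)\}$. For $1\le\ell\le\ell_*$, Corollary 1 or Theorem 3 bounds the excess risk by a constant times $\sqrt\ell\,\varrho$, outside an event of probability $9e^{-\ell}$. Integrating, its expectation is $\lesssim\varrho+e^{-\ell_*}$. This is also true when $\ell_*<1$. Finally $e^{-\ell_*}\lesssim\varrho$, because $\varrho$ dominates $1/n$ and fixed negative powers of both sketch sizes.

### E.2 Sample size and input sketch

All our instances use a random unit vector $x\in\mathbb R^J$ with $\mathbb E[x\otimes x]=I/J$, together with

$$\sigma=J^{-1/\gamma_X},\qquad\psi_X(x)=\sqrt{J\sigma}\,x.$$

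Then $\|\psi_X\|\le1$, $C_X=\sigma I$ and $\operatorname{Tr}(C_X^{\gamma_X})=1$.

We use two facts when $x$ is uniform on the sphere. First, $\mathbb E[x\mid\Pi x]=\Pi x$ for every fixed orthogonal projector $\Pi$, by reflection symmetry. Second, a standard Gaussian $g\in\mathbb R^J$ is the product of such an $x$ and an independent radius with mean at most $\sqrt J$.

In this subsection, $\mathcal Y=\mathcal Y_c=\{\pm1\}$ with the linear kernel. The output assumptions hold with constants $1$, and $\mathcal E(f)=2\mathbb E[|h^*|-h^*f]$.

**Every rule has worst-case risk $\gtrsim\sqrt\lambda$.** Let $J=\lceil n^{\gamma_X/(1+\gamma_X)}\rceil$ and let $x$ be uniform on $e_1,\dots,e_J$. Set $h^*(e_j)=\epsilon\theta_j$, with $\epsilon^2=\sigma/8$ and $\theta\in\{\pm1\}^J$. Then $\|H\|_{\rm HS}^2=\epsilon^2/\sigma\le1$.

Flipping one sign changes the law of the sample by a Kullback–Leibler divergence

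$$\frac nJ\,\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le\frac{4n\epsilon^2}J\le\frac12.$$

By Pinsker's inequality, any rule misses each $\theta_j$ with probability at least $1/4$ when $\theta$ is uniform. Each miss costs $4\epsilon/J$, so the average excess risk is at least $\epsilon\asymp\sqrt\lambda$.

**SISOKR has worst-case risk $\gtrsim m_X^{-1/(2\gamma_X)}$.** Let $J=4m_X$, let $x$ be uniform on the sphere, and set $h^*(x)=\langle e_1,\psi_X(x)\rangle$. Given the sample and the sketches, $\tilde f(x)$ is a function of $P_Xx$. Hence

$$\mathbb E_x[h^*\tilde f]\le\sqrt{J\sigma}\,\mathbb E_x|\langle P_Xe_1,x\rangle|=\|P_Xe_1\|\,\mathbb E_x|h^*|.$$

The law of $P_X$ is rotation invariant, so $\mathbb E\|P_Xe_1\|^2\le m_X/J=1/4$. Thus $\mathbb E\,\mathcal E(\tilde f)\ge\mathbb E_x|h^*|\ge\sqrt{2\sigma/\pi}$.

### E.3 The output sketch of SISOKR

**A family of problems.** For $D\ge J$, view $\mathbb R^J$ as the first $J$ coordinates of $\mathbb R^D$, and set

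$$\eta=\tfrac1{16}D^{-1/\gamma_Y},\qquad a^2=\tfrac1{16}D^{-(1-\mu)/\gamma_Y}.$$

Since $\mu\ge\gamma_Y$, we have $D\eta\le a^2\le\min\{1/16,\eta^{1-\mu}\}$. Suppose that a random vector $z\in\mathbb R^D$ satisfies

$$\|z\|^2=D\eta,\qquad\mathbb E[z\otimes z]=\eta I,\qquad\mathbb E[z\mid x]=\epsilon x,\qquad\epsilon^2\le\sigma.\tag{7}$$

In particular, $\epsilon\le a$. Let $y=(\pm3/4,z)$, with an independent uniform sign. Take finitely many candidates of the form $(0,w)$ with $\|w\|\le a$. Let $\mathcal Y$ consist of these candidates and the support of $y$, with the linear kernel.

This problem satisfies Assumptions 1–4 with the constants of $\mathcal P_N$:

- We have $h^*(x)=(0,\epsilon x)$, so $\|H\|_{\rm HS}^2=\epsilon^2/\sigma\le1$.
- All outputs have norm at most $1$.
- We have $C_Y=\operatorname{diag}(9/16,\eta I)$, so $\operatorname{Tr}(C_Y^{\gamma_Y})\le2$.
- Every $y\in\mathcal Y$ satisfies $\|C_Y^{-(1-\mu)/2}y\|^2\le1+a^2/\eta^{1-\mu}\le2$.

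Candidates lie within distance $1/2$ of $h^*(x)$, and all other outputs lie at distance at least $3/4$. So every candidate is a better prediction than every other output, and $f^*$ takes values in $\mathcal Y_c$.

**The instance.** Write $m=m_Y$ and choose

$$J=\lfloor m^{\beta/\gamma_Y}\rfloor\le m,\qquad q=\lceil2^{10}m/J\rceil,\qquad D=qJ\asymp m,\qquad\epsilon^2=J\eta.$$

Let $x^{(1)},\dots,x^{(q)}$ be independent and uniform on $\{\pm e_1,\dots,\pm e_J\}$. Set $x=x^{(1)}$ and $z=\epsilon(x^{(1)},\dots,x^{(q)})$. Then (7) holds, its last condition following from $J^{1+1/\gamma_X}\le J^{1/\beta}\le1/\eta$. Moreover,

$$a\epsilon\asymp m^{-\frac{2-\beta-\mu}{2\gamma_Y}}.$$

The candidates are the $2J$ points $y_x=(0,ax)$ and a decoy $y_0=(0,\sqrt{a^2-a\epsilon}\;e_{J+1})$. The quantity $\|h^*(x)-y\|^2-\epsilon^2$ equals $a^2-2a\epsilon$ at $y_x$, equals $a^2-a\epsilon$ at $y_0$, and is at least $a^2$ at the other candidates. Any prediction other than $y_x$ thus costs at least $a\epsilon$.

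Let $c_*$ be a large constant. If $\epsilon<c_*(\sqrt\lambda+m_X^{-1/(2\gamma_X)})$, then E.2 already gives a lower bound of order $a\epsilon$. Assume the opposite inequality. For $c_*$ large enough, it has three consequences:

- Since $\epsilon\le1$, both $n$ and $m_X$ are large enough to apply Lemma 4 and the input bound in (2) with $\delta=1/20$.
- These results give $\|\bar h-h^*\|_\rho\le\epsilon/16$ with probability at least $3/4$.
- We have $J^{-1/\gamma_X}\ge\epsilon^2\ge\lambda$, so $J\le\sqrt n$ and $n_c=2J+1\le n\le N$.

**The sketch shrinks the signal.** The law of $y$ is invariant under permutations of the blocks of $z$ and of the coordinates within a block. These permutations act transitively on the $D$ coordinates. Applying one to all training outputs conjugates $P_Y$ by it.

The corresponding $D$ diagonal entries of $\mathbb EP_Y$ are therefore equal, and each is at most $m/D\le2^{-10}$. So $\mathbb E\|P_Yh^*\|_\rho^2\le2^{-10}\epsilon^2$, and $\|P_Yh^*\|_\rho\le\epsilon/16$ with probability at least $3/4$.

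With probability at least $1/2$, we thus have $\|\tilde h\|_\rho\le\epsilon/8$. In that case $\|\tilde h(x)\|<\epsilon/4$ on a set of inputs of measure at least $3/4$. On this set,

$$\|\tilde h(x)-y_x\|^2-\|\tilde h(x)-y_0\|^2\ge a\epsilon-4a\|\tilde h(x)\|>0,$$

so $\tilde f(x)\ne y_x$. Hence $\mathbb E\,\mathcal E(\tilde f)\ge\frac38a\epsilon$. Together with E.1 and E.2, this proves (i). ∎

### E.4 All predictors of dimension $m$

**Lemma 6 (Candidates that no projection preserves).** *There is an absolute constant $m_0$ with the following property. Let $m\ge m_0$, $J=10^6m$ and $m^2\le N'\le e^m$. There are unit vectors $u_1,\dots,u_{N'}\in\mathbb R^J$ such that, for $g$ standard Gaussian and every orthogonal projector $\Pi$ of rank at most $m$,*

$$\mathbb E\max_i\langle g,u_i\rangle-\mathbb E\max_i\langle g,\Pi u_i\rangle\ge\tfrac14\sqrt{2\log N'}.$$

*Proof.* Draw independent standard Gaussians $g_i$ and set $u_i=g_i/\|g_i\|$. By (F4), outside an event of probability $N'e^{-J/16}+N'^2e^{-J/20000}$, we have $\|g_i\|^2\ge J/2$ for all $i$ and $\langle u_i,u_j\rangle\le1/100$ for all $i\ne j$.

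For a set $\mathcal I$ of $J$ indices, let $G_{\mathcal I}$ be the square matrix with columns $(g_i)_{i\in\mathcal I}$. The function $G\mapsto\sup_\Pi\|\Pi G\|_{\rm HS}$ is $1$-Lipschitz and is at most $\sqrt m\|G\|_{\rm op}$. Its mean is therefore at most $2\sqrt{mJ}$. By Gaussian concentration and a union bound, it is at most $4\sqrt{mJ}$ at every $G_{\mathcal I}$, outside an event of probability $N'^Je^{-2mJ}\le e^{-mJ}$.

Fix a realization with all these properties. For every $\Pi$ and $\mathcal I$, we have $\sum_{i\in\mathcal I}\|\Pi u_i\|^2\le32m<J/10^4$. Hence fewer than $J$ indices satisfy $\|\Pi u_i\|>1/100$. Treating these indices and the others separately, (F4) gives

$$\mathbb E\max_i\langle g,\Pi u_i\rangle\le\sqrt{2\log J}+\tfrac1{100}\sqrt{2\log(N'+1)}\le\big(2^{-1/2}+0.01+o(1)\big)\sqrt{2\log N'},$$

as $m\to\infty$, uniformly in $N'\ge m^2$.

On the other hand, $\|u_i-u_j\|^2\ge2\cdot0.99$ for $i\ne j$. The Sudakov–Fernique comparison with independent normal variables gives

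$$\mathbb E\max_i\langle g,u_i\rangle\ge\big(\sqrt{0.99}-o(1)\big)\sqrt{2\log N'}.$$

Finally, $\sqrt{0.99}-2^{-1/2}-0.01>1/4$. ∎

**Lower bound in (ii).** The term $\sqrt\lambda$ was obtained in E.2. It dominates $\Psi(m,N)$ up to a constant if $n<m_0^2$. It also does so if $m>\sqrt n$, since then $\Psi(m,N)\le m^{-1/(2\gamma_X)}\le\sqrt\lambda$. In the remaining case, replacing $m$ by $m\vee m_0$ enlarges the class of predictors and changes $\Psi$ by at most a constant factor. We may thus assume $m_0\le m\le\sqrt n$.

Apply Lemma 6 with $N'=\min\{N,\lfloor e^m\rfloor\}\ge m^2$. Use the family of E.3 with $D=J=10^6m$, $x$ uniform on the sphere, candidates $(0,au_i)$, and

$$\epsilon^2=\min\{\sigma,J\eta\}\asymp m^{-\frac{1-\beta}\beta}.$$

Let $z=\pm\sqrt{J\eta}\,x$, where the sign is independent of $x$ and has mean $\epsilon/\sqrt{J\eta}$. Then (7) holds, so the problem belongs to $\mathcal P_N$.

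The elements of $\mathcal H_X$ are linear in $x$. A predictor $f$ of dimension $m$ is therefore a function of $\Pi x$, for some orthogonal projector $\Pi$ of rank at most $m$. Replacing its non-candidate values by a fixed candidate lowers its risk, so we may write $f(x)=(0,au_{i(\Pi x)})$. The two facts about the sphere from E.2 give

$$\begin{aligned}\mathcal E(f)&=2a\epsilon\,\mathbb E\big[\max_i\langle x,u_i\rangle-\langle\Pi x,u_{i(\Pi x)}\rangle\big]\\&\ge2a\epsilon\,\mathbb E\big[\max_i\langle x,u_i\rangle-\max_i\langle x,\Pi u_i\rangle\big]\\&\ge\frac{a\epsilon}2\sqrt{\frac{2\log N'}J}\ \asymp\ \Psi(m,N).\end{aligned}$$

This holds for every predictor of dimension $m$, even one chosen with knowledge of $\rho$. This proves (ii). ∎

For this distribution, which is defined for every $m\ge1$, the operator $HC_X^{1/2}$ has $J$ singular values equal to $\epsilon/\sqrt J$. Every $A$ of rank at most $m$ thus satisfies $\|A\psi_X-h^*\|_\rho^2\ge\epsilon^2(1-m/J)$. With $\gamma_Y=1$, this is the surrogate lower bound of Remark 1.

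## F PROBABILISTIC BOUNDS

**(F1) Covariance comparison.** *Under Assumption 2, for fixed $t\in[s,1]$, we have $\frac12(C_Z)_t\preceq(\widehat C_Z)_t\preceq\frac32(C_Z)_t$ with probability at least $1-\delta$.*

We use the following case of Tropp (2015, Theorem 7.7.1), applied to both tails. Let $X_i$ be independent centered symmetric matrices with $\|X_i\|_{\rm op}\le v$ and $\sum_i\mathbb EX_i^2\preceq V$, where $\|V\|_{\rm op}=v\le1/10$. Then

$$\mathbb P\Big(\big\|\textstyle\sum_iX_i\big\|_{\rm op}\ge\frac12\Big)\le8\,\frac{\operatorname{Tr}V}v\,e^{-3/(28v)}.$$

Drop the index $Z$. Put $w_i=C_t^{-1/2}\psi(z_i)$, $\Sigma=CC_t^{-1}$, $X_i=(w_i\otimes w_i-\Sigma)/n$ and $v=1/(nt)$. Then $\|X_i\|_{\rm op}\le v$ and $\sum_i\mathbb EX_i^2\preceq v\Sigma$. Let $V/v$ be $\Sigma$ with its top eigenvalue raised to $1$, so that $\operatorname{Tr}V/v\le2/t$.

Since $s\le1$ forces $n\ge10$, we have $nt\ge10\log(n/\delta)\ge16$. The failure probability is at most $(16/t)e^{-3nt/28}\le16\delta/(nt)\le\delta$. In infinite dimension, apply this to the compressions onto leading eigenspaces of $C$ and pass to the limit.

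**(F2) Bernstein's inequality in Hilbert space** (Pinelis, 1994). *If $\zeta_i$ are i.i.d. and centered, with $\|\zeta_i\|\le c$ and $\mathbb E\|\zeta_i\|^2\le v$, then $\|\frac1n\sum_i\zeta_i\|\le\sqrt{2v\ell/n}+c\ell/n$ with probability at least $1-2\delta$.*

**(F3) Bousquet's inequality** (Bousquet, 2002). *Let $F=\sup_f\frac1m\sum_if(\xi_i)$, with $\xi_i$ i.i.d. The supremum is over a countable class of centered functions $f\le1$ with variance at most $v$. With probability at least $1-\delta$,*

$$F\le\mathbb EF+\sqrt{2\ell(v+2\mathbb EF)/m}+\ell/(3m).$$

**(F4) Standard Gaussian facts** (see, e.g., Vershynin, 2018). Let $g$ be standard Gaussian in $\mathbb R^J$.

- We have $\mathbb P(\|g\|^2\le J/2)\le e^{-J/16}$. For a unit vector $u$, $\mathbb P(\langle g/\|g\|,u\rangle\ge t)\le e^{-Jt^2/2}$.
- A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
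- A $J\times J$ standard Gaussian matrix has expected operator norm at most $2\sqrt J$.
- For $j$ centered Gaussians of variance at most $1$, the positive part of the maximum has mean at most $\sqrt{2\log(j+1)}$. For independent standard ones, the expected maximum is $(1+o(1))\sqrt{2\log j}$.
- If the increments of a centered Gaussian vector dominate those of another in $L^2$, its expected maximum is at least as large (Sudakov–Fernique).

## G CONTRIBUTIONS AND PREVIOUS WORKS

SISOKR, its assumptions and the Jensen bound by $A_Y$ are due to El Ahmad et al. (2024). Our proofs also use the following earlier ideas.

1. **Input side.** Controlling an input projection by an operator-norm residual goes back to Rudi et al. (2015), and appears as an intermediate step in El Ahmad et al. (2024). For scalar regression, our input sketch size is known up to logarithms (Yang et al., 2017; Lin and Cevher, 2020). Appendix C adapts the one-sided method of Koltchinskii and Mendelson (2015).
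2. **Output side.** Lemma 1 is the comparison argument of Ciliberto et al. (2020), stopped before Cauchy–Schwarz. Placing a projector on both sides of an inner product is the classical Aubin–Nitsche device. The space $V_2$ is the one used by Brogat-Motte et al. (2022).
3. **Debiasing.** The operator $\Gamma$ is the Monte Carlo approximation of Mathé (1991); see also Kunsch (2018). Treating a leading subspace exactly and the remainder at random also underlies Hutch++ (Meyer et al., 2021). Random label embeddings were studied by Hsu et al. (2009) and by Zhang and Scott (2025), whose multiclass bound has an irreducible term of order $\sqrt{\log(n_c)/m}$ for random codes.
4. **Lower bounds.** The first bound in E.2 is the standard Assouad argument; see Audibert and Tsybakov (2007).

To our knowledge, the output terms of Theorem 1 and Corollary 1, the debiased estimator with its rate, and both characterizations in Theorem 4 are new.
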